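# Generalized reflection of unbounded order at a regression discontinuity: a three-halves law for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regression discontinuity estimators of Xie (2018) match $s$ derivatives at the cutoff by combining $s+1$ reflections with scale factors $w_j$. We ask whether $s$ can grow without bound while the variance constant stays bounded. For $w_j=j^\alpha$ and any square integrable kernel, the constant converges if $\alpha>\alpha^*$ and diverges if $\alpha<\alpha^*$. Here $\alpha^*=2-2\theta/\pi$, where $\theta\le\pi/2$ is the half-angle of the sector in which the kernel is analytic in an $L^2$ sense. The threshold is $2$ for every compactly supported kernel and $3/2$ for the Gaussian kernel. Between these values the Gaussian effective kernel converges even though the weights of the extension grow exponentially. For a class that includes the Gaussian, uniform, triangular and Epanechnikov kernels, other scale factors cannot improve the exponent: bounded variance requires a widest reflection of order at least $s^{\alpha^*}$, and this order suffices. We also show that, with the Gaussian or Epanechnikov kernel, no reflection in the class reaches the variance constant of the Nadaraya-Watson estimator. Under smoothness and moment conditions, and for $\alpha$ large enough ($\alpha>3/2$ in the Gaussian case), the jump estimator is asymptotically normal however fast $s$ diverges.

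**Keywords:** regression discontinuity designs; Hestenes' extension; boundary kernels; Mellin transform.

**JEL codes:** C13, C14. **AMS codes:** 62G08, 62G20.

## 1 Introduction

In a sharp regression discontinuity (RD) design, the treatment effect is the difference between two regressions at a common boundary point (Hahn et al., 2001). Xie (2018), building on Mynbaev and Martins-Filho (2019), removes the boundary bias of kernel estimators by continuing each side across the cutoff with the extension of Hestenes (1941). The user chooses an order $s$ and scale factors $w_1,\dots,w_{s+1}$. The weights $k_j$ of the reflections are then determined by "sewing" conditions, which match $s$ derivatives. Two sequences are proposed, $w_j=j$ and $w_j=1/j$, and the theory holds $s$ fixed.

An order that is too low limits the smoothness the estimator can exploit. High orders, on the other hand, are a known source of noise in RD estimation (Gelman and Imbens, 2019). It is therefore natural to ask whether all derivatives can be sewn at a finite cost in variance, and how far the reflections must reach to do so.

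The answer depends on the analytic continuation of the kernel. Theorem 1 gives the critical exponent for power sequences $w_j=j^\alpha$ and every square integrable kernel. Theorem 2 treats arbitrary scale factors for kernels whose Mellin transform decays regularly. If the factors may not exceed $W\ge1$, the logarithm of the least variance constant is, up to additive and multiplicative constants,

$$s/W^{2/3}\ \text{ for the Gaussian kernel},\qquad s/W^{1/2}\ \text{ for the Epanechnikov kernel}.$$

These two kernels behave alike in the low order simulations of Xie (2018), but they separate as $s$ grows. With $w_j=j$, the variance constant grows roughly like $1.14^s$ for the first and $4^s$ for the second. With $w_j=1/j$ it grows factorially for every kernel (Theorem 3). Xie (2018, after Corollary 2) also suggests that suitable factors might bring the boundary variance down to that of the Nadaraya-Watson (NW) estimator. Theorem 4 rules this out for both kernels.

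The closest earlier work controls the absolute values of the weights. Seeley (1964) sews all derivatives with $w_j=2^j$, and Lu and Yao (2022) extend that construction to many function spaces. Epstein et al. (2022, Theorem 2.13) show that the minimum of $\sum_j|k_j|$ over factors in $[0,W]$ is the Chebyshev value $T_s(1+2/W)$. Bounded weights thus require $W$ to be of order at least $s^2$. We show that the Gaussian estimator gets past this barrier, because its reflections cancel one another in $L^2$, and we determine how far past it can go.

Combining bandwidths to cancel bias is the generalized jackknife of Schucany and Sommers (1977), used at boundaries by Rice (1984). Ascoli (2018) studies it for Gaussian density estimators. Krebsbach et al. (2022) optimize extrapolation nodes when the noise at different nodes is independent. We know of no earlier result that links the admissible growth of the nodes to the kernel's sector of analyticity. Our tools are classical: the Mellin transform, the asymptotics of a canonical product, and Harnack's inequality.

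Section 2 studies the variance constant, section 3 treats the jump estimator, and section 4 concludes. Four lemmas are proved in the Appendix.

## 2 The variance of Hestenes-based estimators

Put $N=s+1$ and let $w_1,\dots,w_N$ be distinct positive numbers. The sewing conditions and their solution are

$$\sum_{j=1}^N k_j(-w_j)^d=1\quad(d=0,\dots,s),\qquad k_j=\prod_{i\ne j}\frac{1+w_i}{w_i-w_j}.\tag{1}$$

We identify a symmetric kernel $K$ with its restriction to $(0,\infty)$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$. Unless more is stated, $K$ is any real nonzero element of this space. Define

$$K_w(u)=\frac1wK\Big(\frac uw\Big),\qquad R=\sum_{j=1}^Nk_jK_{w_j},\qquad L=K+R,\qquad \gamma=\|L\|^2 .\tag{2}$$

The function $L$ is the effective kernel at the cutoff, and $\gamma$ is the variance constant in Theorem 2 and Remark 1 of Xie (2018). Since $|\sqrt\gamma-\|R\||\le\|K\|$, growth of $\gamma$ can be read from $\|R\|$. We add a subscript $N$ when the factors are the first $N$ terms of a fixed sequence. Constants $c,C>0$ may change from line to line and do not depend on $N$.

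### 2.1 An integral representation

Let $\tilde g(\tau)=\int_0^\infty g(u)u^{-1/2+i\tau}du$ be the Mellin transform, defined on $L^2$ by Plancherel's theorem. Then

$$\|R\|^2=\frac1{2\pi}\int_{\mathbb R}|\tilde K(\tau)|^2|M(\tau)|^2d\tau,\qquad M(\tau)=\sum_jk_jw_j^{-1/2+i\tau}.\tag{3}$$

Both $|\tilde K|$ and $|M|$ are even. Define

$$\theta=\sup\Big\{a\in[0,\pi/2]:\int_{\mathbb R}|\tilde K(\tau)|^2e^{2a|\tau|}d\tau<\infty\Big\},\qquad \alpha^*=2-\frac{2\theta}\pi,\qquad \Phi=\pi-\theta=\frac{\pi\alpha^*}2 .$$

Apply the Paley-Wiener theorem for a strip to $y\mapsto e^{y/2}K(e^y)$. It identifies $\theta$ as the supremum of the half-angles, up to $\pi/2$, of sectors around $(0,\infty)$ to which $K$ extends analytically with bounded $L^2$ norms on rays. In particular, $\theta=0$ for every compactly supported kernel.

Some results need the following condition, under which we call $K$ *regular*.

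**Assumption 1.** *$\theta<\pi/2$ and, for some $b>0$, $|\tilde K(\tau)|^2\asymp(1+|\tau|)^{-b}e^{-2\theta|\tau|}$ on $\mathbb R$.*

If $\theta=0$, square integrability forces $b>1$. The usual kernels are regular, as the table shows. Its first row uses Stirling's formula.

| Kernel | $\lvert\tilde K(\tau)\rvert$, up to a constant | $\theta$ | $b$ | $\alpha^*$ |
|---|---|---|---|---|
| Gaussian | $\lvert\Gamma(1/4+i\tau/2)\rvert$ | $\pi/4$ | $1/2$ | $3/2$ |
| Uniform | $\lvert 1/2+i\tau\rvert^{-1}$ | $0$ | $2$ | $2$ |
| Triangular | $\lvert(1/2+i\tau)(3/2+i\tau)\rvert^{-1}$ | $0$ | $4$ | $2$ |
| Epanechnikov | $\lvert(1/2+i\tau)(5/2+i\tau)\rvert^{-1}$ | $0$ | $4$ | $2$ |

We remove the alternating weights from the problem with the identity

$$F(t):=\sum_j\frac{k_j}{t+w_j}=\frac{P(t)-1}{1-t},\qquad P(t):=\prod_j\frac{1+w_j}{t+w_j}.\tag{4}$$

It holds because $P(1)=1$, both sides vanish at infinity, and by (1) they have the same simple poles and residues. Integrating term by term gives, for $|\phi|<\pi$,

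$$\int_0^\infty x^{-1/2+i\tau}F(xe^{i\phi})\,dx=e^{-i\phi/2}\,\frac{\pi e^{\phi\tau}}{\cosh\pi\tau}\,M(\tau).\tag{5}$$

We use three consequences of (5). First, for $0\le\phi<\pi$,

$$|M(\tau)|\le e^{(\pi-\phi)|\tau|}\int_0^\infty x^{-1/2}|F(xe^{i\phi})|\,dx.\tag{6}$$

Second, Plancherel's theorem gives

$$I(\phi):=\int_0^\infty|F(xe^{i\phi})|^2dx\ \ge\ c\int_{\mathbb R}|M(\tau)|^2e^{-2(\pi-\phi)|\tau|}d\tau .$$

Since $(1+|\tau|)^{-b}\le C\int_0^1\epsilon^{b-1}e^{-2\epsilon|\tau|}d\epsilon$, a regular kernel satisfies

$$\|R\|^2\le C\int_0^1\epsilon^{b-1}I(\Phi-\epsilon)\,d\epsilon,\qquad\text{and also}\quad \|R\|^2\le C\,I(\Phi)\ \text{ if }\theta>0.\tag{7}$$

Third, Mellin inversion gives $F(t)=\frac12\int M(\tau)t^{-1/2-i\tau}(\cosh\pi\tau)^{-1}d\tau$ for $|\arg t|<\pi$. Multiply and divide the integrand by $\tilde K$, then apply the Cauchy-Schwarz inequality and (3). For a regular kernel the result is

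$$|F(t)|\le C\|R\|\,|t|^{-1/2}\,(\Phi-|\arg t|)^{-(b+1)/2},\qquad|\arg t|<\Phi.\tag{8}$$

The constants in (7) and (8) depend only on $K$.

### 2.2 Power sequences

For $\alpha>1$ write

$$\Pi_N(t)=\prod_{j\le N}\Big(1+\frac t{j^\alpha}\Big),\qquad \Pi=\lim_{N\to\infty}\Pi_N,\qquad c_\alpha=\frac{\pi}{\sin(\pi/\alpha)}.$$

When $w_j=j^\alpha$, we have $P_N(t)=\Pi_N(1)/\Pi_N(t)$. By Lemma 1, the limit $\Pi$ grows on rays with $|\arg t|<\min(\pi,\pi\alpha/2)$. The threshold is the value of $\alpha$ at which these rays reach the angle $\Phi$.

**Theorem 1.** *Let $w_j=j^\alpha$ with $\alpha>0$.*

*(i) If $\alpha>\alpha^*$, then $L_N$ converges in $L^2$, so $\gamma_N$ has a finite limit.*

*(ii) If $\alpha<\alpha^*$, then $\gamma_N\to\infty$.*

*(iii) If $\alpha=\alpha^*$ and $K$ is regular, then $\sup_N\gamma_N<\infty$.*

*Proof.* (i) If $\alpha>2$, Lemma 1(c) shows that the weights converge and are dominated by an exponentially decaying sequence. Since $\|K_{w_j}\|\le\|K\|$, the sums $R_N$ converge.

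If $\alpha^*<\alpha\le2$, choose $\phi$ with $\pi-\theta<\phi<\pi\alpha/2$. By Lemma 1(a,b), on the ray $\arg t=\phi$,

$$|P_N(t)|\le\Pi(1)\max\{1,|\Pi(t)|^{-1}\}\le C.$$

On this ray, $F_N$ therefore converges pointwise and is bounded by $C/(1+|t|)$. By (5) and (6), $M_N$ converges pointwise and $|M_N(\tau)|\le Ce^{(\pi-\phi)|\tau|}$. Since $\pi-\phi<\theta$, dominated convergence shows that $\tilde KM_N$ converges in $L^2(\mathbb R)$.

(ii) If $\alpha\le1$, then $\sum_j1/w_j=\infty$, and Lemma 4(b) gives $\|R_N\|\to\infty$.

Otherwise $1<\alpha<2$. Put $a=\pi-\pi\alpha/2$, so that $\theta<a<\pi/2$. By Lemma 2, $M_N\to M_\infty$ pointwise, and $|M_\infty(\tau)|^2\ge c|\tau|^{-1}e^{2a|\tau|}$ for large $|\tau|$. The definition of $\theta$ gives $\int|\tilde K|^2|M_\infty|^2=\infty$. Fatou's lemma in (3) then gives $\|R_N\|\to\infty$.

(iii) Let $D\ge1$ and take, more generally, $w_j=(j/D)^{\alpha^*}$. Insert Lemma 3 in the first inequality of (7). The integral over $\epsilon$ converges, because $b>0$ when $\alpha^*<2$ and $b>1$ when $\alpha^*=2$. Hence

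$$\sup_N\gamma_N\le C\exp(2c_{\alpha^*}D),\tag{9}$$

with $C$ independent of $D$. Now take $D=1$. □

**Remark 1.** For $1<\alpha<2$, Lemma 1(c) shows that the limiting weights grow like $\exp(\pi j|\cot(\pi/\alpha)|+o(j))$. For the Gaussian kernel with $3/2<\alpha<2$, the effective kernel nevertheless converges. Rearranging the factors cannot remove this cancellation. By the result of Epstein et al. (2022), every choice with $\max_jw_j\le N^{3/2}$ has

$$\sum_j|k_j|\ge T_s(1+2N^{-3/2})=\exp\big((2+o(1))N^{1/4}\big).$$

### 2.3 Arbitrary scale factors

The next theorem shows that, for regular kernels, power sequences have the best possible rate of growth. We order the factors increasingly and put $\rho=1/\alpha^*$.

**Theorem 2.** *Let $K$ be regular. There are constants $c,C$, depending only on $K$, for which the following hold.*

*(i) For every $N$ and all $0<w_1<\dots<w_N$,*

$$\log(1+\gamma)\ \ge\ c\max_{j\le N}\frac{j}{(1+w_j)^\rho}-C .$$

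*(ii) For $W\ge1$, let $\gamma^*(N,W)$ be the infimum of $\gamma$ over all choices with $w_N\le W$. Then*

$$cNW^{-\rho}-C\ \le\ \log\big(1+\gamma^*(N,W)\big)\ \le\ C(1+NW^{-\rho}).$$

*(iii) Let $\gamma^*_D$ be the infimum of $\sup_N\gamma_N$ over increasing sequences satisfying $w_j\le(j/D)^{\alpha^*}$ for all large $j$. As $D\to\infty$,*

$$\log\gamma_D^*=\frac{2\pi D}{\sin(\pi/\alpha^*)}+O(\log D),$$

*and $w_j=(j/D)^{\alpha^*}$ attains this expansion.*

The leading term in (iii) is $4\pi D/\sqrt3$ for the Gaussian kernel and $2\pi D$ for the other kernels in the table.

*Proof.* The map $z=t^\rho$ sends the sector $|\arg t|<\Phi$ onto the right half-plane. Fix $0<\delta\le1/2$. If $\operatorname{Re}z>\delta$, then

$$\rho\,(\Phi-|\arg t|)=\frac\pi2-|\arg z|\ge\cos(\arg z)\ge\frac\delta{|z|},\qquad |t|^{\pm1/2}\le\frac{|1+z|}\delta .$$

By (4) and (8), with $p=(b+3)/2$ and some $C_0\ge1$ depending only on $K$,

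$$|P(t)|\le C_0(1+\|R\|)\,\big(|1+z|/\delta\big)^{p}.$$

The function $P$ has no zeros, and its poles lie on the negative axis. Consequently

$$U(z)=\log\big[C_0(1+\|R\|)\big]+p\log\big(|1+z|/\delta\big)-\log|P(z^{1/\rho})|$$

is harmonic and nonnegative on $\operatorname{Re}z>\delta$. Harnack's inequality for this half-plane gives $U(y)\le U(1)(y-\delta)/(1-\delta)$ for real $y\ge1$. The first two terms of $U$ are nonnegative, and $P(1)=1$. Taking $y=x^\rho$ therefore yields

$$\sum_{j=1}^N\log\frac{x+w_j}{1+w_j}\ \le\ \frac{x^\rho}{1-\delta}\Big[\log(1+\|R\|)+C+p\log\frac1\delta\Big],\qquad x\ge1.\tag{10}$$

Every term on the left is nonnegative and nonincreasing in $w_j$.

For (i), take $\delta=1/2$ and $x=2+w_j$. Each of the first $j$ terms is then at least $\log2$. Since $\log(1+\|R\|)\le\frac12\log(1+\gamma)+C$, the claim follows.

The lower bound in (ii) is (i) with $j=N$. For the upper bound, use (9) with $D=\max\{1,NW^{-\rho}\}$, for which $(N/D)^{\alpha^*}\le W$.

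The upper bound in (iii) is also (9). For the lower bound, take an admissible sequence with $r^*=\sup_N\|R_N\|<\infty$ and let $N\to\infty$ in (10). Compare with $(j/D)^{\alpha^*}$, discarding finitely many terms. By Lemma 1(a), as $x\to\infty$ the left side is at least

$$\log\Pi(D^{\alpha^*}x)-O(\log x)=c_{\alpha^*}Dx^\rho-O(\log x).$$

Dividing by $x^\rho$ and letting $x\to\infty$ gives

$$(1-\delta)\,c_{\alpha^*}D\le\log(1+r^*)+C+p\log(1/\delta).$$

Choose $\delta=1/(2D)$ to finish the proof. □

### 2.4 The sequences $w_j=1/j$ and $w_j=j$

Both sequences proposed by Xie (2018) have diverging variance constants. Their rates can be computed.

**Theorem 3.** *(i) For every kernel, $w_j=1/j$ gives $\log\gamma_N=2N\log N+O(N)$.*

*(ii) For a regular kernel, $w_j=j$ gives*

$$\lim_{N\to\infty}\gamma_N^{1/N}=\exp\Big(2\max_{x\ge0}G(xe^{i\Phi})\Big),\qquad G(\zeta)=-\int_0^1\log|1+\zeta/v|\,dv .$$

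*The limit exceeds one, and it equals $4$ when $\theta=0$.*

For the Gaussian kernel, numerical evaluation puts the maximum near $x=0.095$ and the limit at about $1.144$.

*Proof.* (i) Here $\sum_j1/w_j=N(N+1)/2$ and $F(0)=(N+1)!-1$, so Lemma 4(b) gives the lower bound. Formula (1) gives $|k_j|=j^N\binom{N+1}{j+1}$, and the triangle inequality gives the upper bound.

(ii) The function $G(\zeta)=\operatorname{Re}[\zeta\log\zeta-(1+\zeta)\log(1+\zeta)]$ is continuous on the closed upper half-plane. It is nonpositive for $|\zeta|\ge2$. Since $\Phi>\pi/2$, it is positive at $xe^{i\Phi}$ for small $x>0$.

We have $P_N(t)=(N+1)!\,\Gamma(t+1)/\Gamma(t+N+1)$. On a fixed ray with $|\arg t|<\pi$, Stirling's formula gives

$$\log|P_N(t)|=NG(t/N)+O(\log N)\quad\text{uniformly for }|t|\le2N,$$

while $|P_N(t)|\le N+1$ for $|t|\ge2N$. Apply (8) at $t=Nxe^{i\phi}$ with $0<x\le2$ and $\phi<\Phi$. Letting $N\to\infty$ and then $\phi\uparrow\Phi$ gives the lower bound.

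If $\theta>0$, the upper bound follows from $\|R\|^2\le CI(\Phi)\le C(1+\sup_x|P_N(xe^{i\Phi})|^2)$. If $\theta=0$, then $|k_j|=j\binom{N+1}{j+1}$ gives $\limsup\gamma_N^{1/N}\le4$. This matches the lower bound, since $G(-1/2)=\log2$. □

### 2.5 A comparison with NW and local polynomial estimators

For the infeasible NW estimator in Corollary 2 of Xie (2018), the constant corresponding to $\gamma$ is $\|K\|^2$.

**Theorem 4.** *Let $K$ be the Gaussian or the Epanechnikov kernel. Then $\gamma>\|K\|^2$ for every $s$ and every choice of scale factors. For each $s$, the infimum of $\gamma$ is $\|K\|^2$.*

*Proof.* Replace $w_j$ by $\lambda w_j$ and let $\lambda\to\infty$. The weights (1) stay bounded, so $\|R\|\to0$ and $\gamma\to\|K\|^2$. It remains to prove the strict inequality. Let $A=\sum_j1/w_j$, and let $S$ be the random variable of Lemma 4(a).

For the Gaussian kernel, $\langle K_v,K_w\rangle=c_0(v^2+w^2)^{-1/2}$ with $c_0=\sqrt2\,\|K\|^2$. Let $Z$ be the cosine of a uniform angle, independent of $S$. Then $(v^2+w^2)^{-1/2}=E(w+ivZ)^{-1}$ and $EZ^2=1/2$. Hence

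$$\langle K_v,R\rangle=c_0\,EF(ivZ)=c_0F(0)\,E\cos(vZS)\ge c_0F(0)(1-v^2A^2/2).$$

If $A\le1$, taking $v=1$ gives $\langle K,R\rangle>0$, so $\gamma>\|K\|^2$. If $A>1$, take $v=1/A$. Then $\langle K_v,L\rangle\ge c_0(2^{-1/2}+A/2)$ and $\|K_v\|=\sqrt A\,\|K\|$. The Cauchy-Schwarz inequality gives

$$\|L\|/\|K\|\ge A^{-1/2}+(A/2)^{1/2}\ge2^{3/4}>1.$$

For $K(u)=\frac34(1-u^2)_+$, note that $1/A\le\min_jw_j$. On $[0,1/A]$ we therefore have

$$R(u)=\tfrac34\big(F(0)-u^2F''(0)/2\big)=\tfrac34F(0)\big(1-u^2ES^2/2\big)\ge A\,K(Au).$$

If $A\le1$, this gives $\langle K,R\rangle>0$. If $A>1$, it gives $\gamma\ge A\|K\|^2$. □

**Remark 2.** The exponent $2$ has a familiar counterpart. A local polynomial fit of degree $s$ with uniform weights on $[0,W]$ has variance constant $N^2/W$, so it also needs $W$ of order $s^2$.

The Gaussian lower bound is different in nature. It depends on having exactly as many reflections as sewing conditions. To see this, suppose that $\langle g,K_w\rangle$ equals a polynomial in $w$ on an open interval. By analyticity, equality holds for all $w>0$. Letting $w\to\infty$ shows that the polynomial is zero, and uniqueness of Laplace transforms gives $g=0$. The vectors $(K_w,1,w,\dots,w^s)$, with $w$ in that interval, thus span a dense subspace of $L^2\times\mathbb R^N$. With enough additional reflections, the same $N$ conditions are compatible with arbitrarily small $\gamma$. No argument that ignores the number of reflections can prove Theorem 2 for this kernel.

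## 3 Estimators for a jump discontinuity

Let $\{(Y_i,X_i)\}_{i=1}^n$ be a random sample, and let $f$ be the density of $X$. Write $m^+$ and $m^-$ for the regressions on the two sides of the cutoff $0$, and $J=m^+(0)-m^-(0)$. In our notation, the feasible estimator of Xie (2018) is

$$\hat J_H=\frac{\sum_{i=1}^n\operatorname{sgn}(X_i)\,L(|X_i|/h)\,Y_i}{\sum_{i=1}^nK(X_i/h)} .$$

**Assumption 2.** *$K$ is symmetric. Its moments $\kappa_d=\int_{\mathbb R}u^dK(u)du$ satisfy $\kappa_0=1$ and $\kappa_d=0$ for $0<d<r$, where $r\ge2$ is even. For some $\vartheta\in[0,\pi/2)$ and every $q$, we have $|K(u)|\le C_q(1+|u|)^{-q}$ on $\{u\neq0:|\arg u|\le\vartheta\}$. When $\vartheta>0$, the restriction of $K$ to $(0,\infty)$ is required to extend analytically to this sector.*

**Assumption 3.** *$f(0)>0$. The functions $f$ on $\mathbb R$, $\mu^+=m^+f$ on $[0,\infty)$ and $\mu^-=m^-f$ on $(-\infty,0]$ are bounded and have $r$ bounded continuous derivatives. The conditional moment $E(|Y|^3\mid X)$ is bounded, and $V(Y\mid X=x)\to\sigma_\pm^2>0$ as $x\to0\pm$.*

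Bounded compactly supported kernels of order $r$ satisfy Assumption 2 with $\vartheta=0$. The Gaussian kernel, and its higher order versions obtained by multiplying by even polynomials, satisfy it for every $\vartheta<\pi/4$. For them, the next theorem covers every $\alpha>3/2$.

**Theorem 5.** *Suppose Assumptions 2 and 3 hold, and let $w_j=j^\alpha$ with $\alpha>2-2\vartheta/\pi$. Then $L_N$ converges to a limit $L_\infty$, pointwise on $(0,\infty)$ and in $L^2$. Let $s=s_n\to\infty$ at any rate, and let $h\to0$ with $nh\to\infty$ and $nh^{2r+1}=O(1)$. Then*

$$\sqrt{nh}\,\big(\hat J_H-J-Bh^r\big)\xrightarrow{d}\mathcal N(0,\Sigma),$$

*where*

$$B=\frac{\kappa_r}{r!\,f(0)}\Big[\mu^{+(r)}(0)-\mu^{-(r)}(0)-Jf^{(r)}(0)\Big],$$

$$\Sigma=\frac{(\sigma_+^2+\sigma_-^2)\|L_\infty\|^2+\|m^+(0)L_\infty-JK\|^2+\|m^-(0)L_\infty+JK\|^2}{f(0)} .$$

*Proof.* We first show that, for every integer $q\ge1$,

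$$\sup_{N\ge q}|L_N(u)|\le C_q(1+u)^{-q},\qquad u>0.\tag{11}$$

We use the inequality $(1+u/|w|)^{-q}\le(2|w|)^q(1+u)^{-q}$, valid for $|w|\ge1/2$. If $\vartheta=0$, then $\alpha>2$, and (11) follows from the exponential decay of the weights in Lemma 1(c).

If $\vartheta>0$, let $\mathcal C$ be the positively oriented boundary of $\{|\arg w|<\vartheta,\ |w|>1/2\}$. The residue of $P_N(-w)/(1+w)$ at $w_j$ is $-k_j$, so

$$R_N(u)=-\frac1{2\pi i}\int_{\mathcal C}\frac{K(u/w)}{w}\,\frac{P_N(-w)}{1+w}\,dw.\tag{12}$$

Since $\pi-\vartheta<\pi\alpha/2$, Lemma 1(a,b) gives, on $\mathcal C$ and for $N\ge q$,

$$|P_N(-w)|\le\Pi(1)\max\{|\Pi_q(-w)|^{-1},|\Pi(-w)|^{-1}\}\le C_q|w|^{-q}.$$

The integrand in (12) is therefore at most $C_q(1+u)^{-q}|w|^{-2}$, which proves (11). In both cases, dominated convergence gives $L_N\to L_\infty$ pointwise and in $L^2$.

Next write $\hat J_H-J=(nh\hat f(0))^{-1}\sum_i\xi_i$, where

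$$\xi_i=\operatorname{sgn}(X_i)L_N(|X_i|/h)Y_i-JK(X_i/h),\qquad\hat f(0)=\frac1{nh}\sum_iK(X_i/h)\xrightarrow{p}f(0).$$

By (1), $\int_0^\infty u^dL_N(u)du=\kappa_d$ for $d\le s$. Use Taylor's theorem, with (11) for $q=r+2$ controlling the remainder uniformly in $N$. This gives

$$h^{-1}E\xi_1=\int_0^\infty L_N(u)\big[\mu^+(hu)-\mu^-(-hu)\big]du-J\int_{\mathbb R}K(u)f(hu)du=f(0)Bh^r+o(h^r).$$

A change of variables, (11) and dominated convergence also give $h^{-1}E\xi_1^2\to f(0)^2\Sigma$ and $E|\xi_1|^3=O(h)$. We have $\Sigma>0$, because $\int_0^\infty L_\infty=1$. The Liapounov ratio is $O((nh)^{-1/2})$, so the central limit theorem and Slutsky's theorem complete the proof. □

**Remark 3.** The last two terms of $\Sigma$ come from the randomness of the regressors. They are also present for fixed $s$, with $L_N$ in place of $L_\infty$. They are missing from the limit stated in section 3 of Xie (2018), whose derivation centers the numerator at its conditional mean.

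**Remark 4.** If $K$ has infinite order, Theorem 5 applies to the same reflection scheme for every even $r$, so only the bandwidth depends on the smoothness. Formula (12) also offers a way to compute $L_N$ without summing large alternating weights.

## 4 Conclusions

All derivatives can be sewn at a regression discontinuity with a bounded variance constant, provided the reflections spread quickly enough. For power sequences, the critical exponent is $2$ for compactly supported kernels and $3/2$ for the Gaussian kernel. For regular kernels, no other choice of scale factors improves that exponent. The sequences $j$ and $1/j$ fall short for every kernel, whereas $j^2$ suffices for all four kernels in the table.

Our lower bounds concern the Hestenes class and are not bounds for all RD estimators. We have not settled the case $\alpha=\alpha^*$ for irregular kernels, nor found the sharp multiplicative constant in Theorem 2(ii). Data-driven choice of the bandwidth when $s$ diverges is also left open.

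## A Supporting lemmas

Part (a) of the first lemma is classical. We include the usual proof by harmonic sums (see Flajolet et al., 1995, for the method).

**Lemma 1.** *Let $\alpha>1$.*

*(a) For each $\phi_0<\pi$, uniformly in $|\arg t|\le\phi_0$ as $|t|\to\infty$,*

$$\Pi(t)=(2\pi)^{-\alpha/2}\,t^{-1/2}\exp(c_\alpha t^{1/\alpha})\big(1+O(|t|^{-1/2})\big).$$

*In particular, $|\Pi(t)|\asymp(1+|t|)^{-1/2}|\exp(c_\alpha t^{1/\alpha})|$ throughout this sector.*

*(b) For $0\le q\le N$ and all complex $t$, $|\Pi_N(t)|\ge\min\{|\Pi_q(t)|,|\Pi(t)|\}$, where $\Pi_0=1$.*

*(c) For $w_j=j^\alpha$, the weight $k_j$ has a fixed sign as $N\ge j$ increases. Its modulus increases to a limit $\bar k_j$, and $\log\bar k_j=-\pi j\cot(\pi/\alpha)+o(j)$.*

*Proof.* (a) Sum the Mellin-Barnes formula for $\log(1+t/j^\alpha)$ over $j$. For $1/\alpha<\sigma<1$,

$$\log\Pi(t)=\frac1{2\pi i}\int_{\operatorname{Re}v=\sigma}\frac{\pi\,\zeta(\alpha v)\,t^v}{v\sin\pi v}\,dv,$$

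where $\zeta$ is the Riemann zeta function. The integrand decays exponentially in $|\operatorname{Im}v|$, uniformly in the sector. Move the line to $\operatorname{Re}v=-1/2$. The residue at $1/\alpha$ is $c_\alpha t^{1/\alpha}$, and the residue at $0$ is $-\frac12\log t-\frac\alpha2\log2\pi$. The remaining integral is $O(|t|^{-1/2})$. The second statement follows because $\Pi$ has no zeros in the sector.

(b) We have $|1+t/w|\ge1$ exactly when $-2w\operatorname{Re}t\le|t|^2$. Any factors of modulus at least one therefore precede those of modulus less than one. Thus $|\Pi_N(t)|$ first rises and then, possibly, falls as $N$ increases.

(c) Each new factor in (1) exceeds one, and

$$\bar k_j=\prod_{i\ne j}\frac{1+i^{-\alpha}}{|1-(j/i)^\alpha|}.$$

The function $\log|1-v^{-\alpha}|$ is integrable, and it is monotone on $(0,1)$ and on $(1,\infty)$. Its Riemann sums therefore converge, which gives

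$$j^{-1}\log\bar k_j\to-\int_0^\infty\log|1-v^{-\alpha}|\,dv=-\pi\cot(\pi/\alpha).\qquad\square$$

**Lemma 2.** *Let $w_j=j^\alpha$ with $1<\alpha<2$, and put $\phi_\alpha=\pi\alpha/2$. Then $M_N\to M_\infty$ pointwise, and $|M_\infty(\tau)|\asymp|\tau|^{-1/2}e^{(\pi-\phi_\alpha)|\tau|}$ for large $|\tau|$.*

*Proof.* Let $F_\infty(t)=(\Pi(1)/\Pi(t)-1)/(1-t)$. For $|\arg t|\le\pi/2$ we have $|P_N|\le\Pi(1)$. Hence $|F_N(t)|\le C/(1+|t|)$ there, using the maximum principle near $t=1$. By (5) with $\phi=0$,

$$M_N(\tau)\to M_\infty(\tau)=\pi^{-1}\cosh(\pi\tau)\,\tilde F_\infty(\tau).$$

Put $C_1=(2\pi)^{\alpha/2}\Pi(1)$ and

$$Q(t)=t^{-1/2}\Big(\exp(-c_\alpha t^{1/\alpha})-\frac1{1+t}\Big),\qquad\Delta=F_\infty+C_1Q .$$

Analytic continuation of the gamma and beta integrals gives, for $\tau\ne0$,

$$\tilde Q(\tau)=\alpha\,c_\alpha^{-i\alpha\tau}\,\Gamma(i\alpha\tau)-\frac{\pi}{\sin(i\pi\tau)}.$$

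Hence $|\tilde Q(\tau)|\asymp\tau^{-1/2}e^{-\phi_\alpha\tau}$ as $\tau\to+\infty$. It suffices to show that $\tilde\Delta$ is of smaller order.

Let $\eta=(\pi-\phi_\alpha)/2$. By Lemma 1(a), for $0\le\arg t\le\phi_\alpha+\eta$,

$$|\Delta(t)|\le C(1+|t|)^{-1}\big(1+|\exp(-c_\alpha t^{1/\alpha})|\big).$$

Define $x_0$ by $c_\alpha x_0^{1/\alpha}=\tau/2$. In $\tilde\Delta(\tau)=\int_0^\infty t^{-1/2+i\tau}\Delta(t)dt$, deform the path into three pieces. It follows the ray $\arg t=\phi_\alpha+\eta$ up to modulus $x_0$, then the circle $|t|=x_0$ down to argument $\phi_\alpha$, and then the ray $\arg t=\phi_\alpha$ to infinity.

At a point of this path with argument $\phi_\alpha+\psi$, we have

$$|t^{i\tau}|=e^{-(\phi_\alpha+\psi)\tau},\qquad|\exp(-c_\alpha t^{1/\alpha})|\le e^{\psi\tau/2}.$$

The first piece thus contributes $O(e^{-(\phi_\alpha+\eta/2)\tau})$. Each of the other two contributes $O(x_0^{-1/2}e^{-\phi_\alpha\tau})$. Since $x_0^{-1/2}\asymp\tau^{-\alpha/2}=o(\tau^{-1/2})$, the result follows for $\tau>0$. Negative $\tau$ follows by conjugation. □

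**Lemma 3.** *Let $1<\alpha\le2$, $D\ge1$, $w_j=(j/D)^\alpha$ and $0<\epsilon\le1$. With $C$ depending only on $\alpha$,*

$$I(\pi\alpha/2-\epsilon)\le Ce^{2c_\alpha D}\times\begin{cases}\log(2/\epsilon),&\alpha<2,\\ 1/\epsilon,&\alpha=2.\end{cases}$$

*Proof.* Let $t=xe^{i(\pi\alpha/2-\epsilon)}$. On these rays, $|F(t)|\le C(1+|P(t)|)/(1+x)$. Since $P(t)=\Pi_N(D^\alpha)/\Pi_N(D^\alpha t)$, Lemma 1(a,b) gives

$$|P(t)|\le Ce^{c_\alpha D}D^{-\alpha/2}\max\{1,|\Pi(D^\alpha t)|^{-1}\}.$$

If $\alpha<2$, Lemma 1(a) also gives

$$D^{-\alpha/2}|\Pi(D^\alpha t)|^{-1}\le C(1+x)^{1/2}\exp(-c\epsilon x^{1/\alpha}).$$

The claim follows from $\int_0^\infty(1+x)^{-1}\exp(-2c\epsilon x^{1/\alpha})dx\le C\log(2/\epsilon)$.

If $\alpha=2$, then $\Pi(t)=\sinh(\pi\sqrt t)/(\pi\sqrt t)$. Put $y=D\sqrt x$. For $y\le1/2$ we have $|\Pi(D^2t)|\ge\Pi(-1/4)>0$. For $y>1/2$, use

$$|\sinh(\pi D\sqrt t)|^2\ge\epsilon^2y^2+\sin^2\big(\pi y\cos(\epsilon/2)\big),\qquad\frac{x\,dx}{(1+x)^2}\le\frac{2\,dy}y .$$

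It follows that

$$e^{-2\pi D}I(\pi-\epsilon)\le C+C\int_{1/2}^\infty\frac{dy}{y\,[\epsilon^2y^2+\sin^2(\pi y\cos(\epsilon/2))]} .$$

The $j$th period of the squared sine contributes at most $C/(\epsilon j^2)$. Summing over $j$ completes the proof. □

**Lemma 4.** *For arbitrary scale factors, let $A=\sum_j1/w_j$.*

*(a) $F(0)\ge A$. Moreover, $F(t)=F(0)\,Ee^{-tS}$ for $\operatorname{Re}t\ge0$, where $S\ge0$ is a random variable with $ES\le A$ and $ES^2\le2A^2$.*

*(b) For every kernel there is $c=c(K)>0$ such that $\|R\|^2\ge cF(0)^2/A\ge cA$ whenever $A\ge1$.*

*Proof.* (a) By (4), $F(0)=\prod_j(1+1/w_j)-1\ge A$. Let $P_j$ be the product of the first $j$ factors of $P$. Telescoping gives

$$F(t)=\sum_{j=1}^N\frac{P_j(t)}{1+w_j}.$$

The ratio $P_j(t)/P_j(0)$ is the Laplace transform of a sum of independent exponential variables with means $1/w_1,\dots,1/w_j$. Each such sum satisfies the two moment bounds. Take $S$ to be the corresponding mixture.

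(b) Put $g(t)=F(t/A)/F(0)$. By (a) and Jensen's inequality, $g$ is nonincreasing and $e^{-t}\le g(t)\le1$. We also have $g(t)\le16/t$, by the following three bounds.

- For $x\le1/2$, we have $F(x)\le2P(x)\le2P(0)/(1+Ax)\le4F(0)/(1+Ax)$.
- For $1/2\le x\le2$, we have $F(x)\le F(1/2)\le16F(0)/(Ax)$.
- For $x\ge2$, we have $F(x)\le2/x\le2F(0)/(Ax)$.

By (5), $|M(\tau)|\ge\pi^{-1}F(0)A^{-1/2}|\tilde g(\tau)|$.

Suppose that $A\|R\|^2/F(0)^2\to0$ along some sequence of choices with $A\ge1$. By Helly's theorem, a subsequence of the functions $g$ converges pointwise to some $g_\infty$ with $e^{-t}\le g_\infty(t)\le\min(1,16/t)$. Their Mellin transforms converge by dominated convergence. The limit $\tilde g_\infty$ is analytic in $|\operatorname{Im}\tau|<1/2$ and positive at $0$, so it is nonzero almost everywhere on $\mathbb R$. Fatou's lemma in (3) gives $\int|\tilde K|^2|\tilde g_\infty|^2=0$, which contradicts $K\ne0$. □
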